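# Simultaneous Source Location with Fixed Routing Paths

Claude

*Autonomous unpublished manuscript*

We study Simultaneous Source Location when the input prescribes the path from each source to each client, a variant left open by Andreev, Garrod, Golovin, Maggs and Meyerson. We ask how well the number of sources can be approximated if edge capacities may be exceeded by a factor $1+\epsilon$. Randomized rounding gives the ratio $O(\epsilon^{-2}\log n)$ on $n$-vertex graphs. Assuming $\mathbf P\ne\mathbf{NP}$, we prove that this is optimal up to an absolute constant for every fixed $0<\epsilon\le 1/40$. The lower bound holds on graphs of treewidth two, and also on planar graphs whose routes are unique shortest paths. The quadratic dependence persists for polynomially small $\epsilon$. On general graphs, for $\epsilon=n^{-a}$ with $0<a\le 1/2$, the ratio $n^{2a-\eta}$ is **NP**-hard for every $\eta>0$. In particular, even with stretch $1+n^{-1/2}$, no polynomial-time algorithm improves by a polynomial factor on the trivial ratio $n$.

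Categories and Subject Descriptors: F.2.2 [**Nonnumerical Algorithms and Problems**]: Routing and layout; G.2.2 [**Graph Theory**]: Network problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Hardness of Approximation, Bicriteria Approximation, Sparse Packings

## 1. INTRODUCTION

Consider a content provider that places servers in a network run by someone else. The provider decides where the servers go and how each client's traffic is divided among them. It does not decide how that traffic travels, because the routing tables already assign a path to every pair of vertices. It wants to use few servers without overloading any link.

Andreev et al. [2009] introduced *Simultaneous Source Location* (SSL) to model server placement under link capacities. In their model the flow may be routed freely. They obtain a $(\ln D+1)$-approximation, where $D$ is the total demand, from Wolsey's [1982] analysis of submodular cover, and they prove logarithmic hardness. They solve trees exactly. For bounded treewidth $k$ they give a $(k+1)$-approximation, and also an algorithm that uses the optimal number of sources with capacities stretched by $1+\epsilon$. Their concluding section proposes the variant in which the routing paths are part of the input. That variant is our subject.

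Later work on SSL has kept the routing free. Henzinger et al. [2023] give fast and dynamic bicriteria algorithms, and John et al. [2026] use the tree algorithm for graph label selection. Fixed paths have been studied for quorum placement [Golovin et al. 2006]. We know of no published bound for SSL with fixed paths, although a logarithmic lower bound follows routinely from Set Cover.

Once the paths are fixed, the problem amounts to finding a sparse, nearly feasible solution of a linear program. Sampling produces such solutions with an overhead of $O(\epsilon^{-2}\log n)$ [Raghavan and Thompson 1987; Althöfer 1994; Lipton and Young 1994]. Klein and Young [2015] and Mirrokni et al. [2015] construct instances on which sampling bounds of this kind are tight. Those instances have no sparser solution at all, so they do not limit an algorithm that is compared with the sparsest exact solution.

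The closest computational result that we know is due to Bhaskara et al. [2015], for nonnegative linear systems with $\ell_1$ error $\epsilon$. They show that overhead $o(\log(1/\epsilon))$ is **NP**-hard, and they rule out overhead $o(\epsilon^{-2})$ if a planted set cover problem is hard. Strong hardness is known for *exact* sparse solutions [Amaldi and Kann 1998], and near-linear factors have recently been reported for the minimum distance of codes [arXiv:2612.12869]. Our task is to prove **NP**-hardness that survives an error $\epsilon$, with the correct dependence on $\epsilon$.

### 1.1 Our Contributions

We show that sampling is essentially the best one can do. The table lists ratios that are **NP**-hard to achieve with capacity stretch $1+\epsilon$. Here $c>0$ is an absolute constant and $\eta>0$ is any constant. All sources have unit cost, and every vertex may be a source.

| Instances | $1/\mathrm{polylog}\,n\le\epsilon\le 1/40$ | $0\le\epsilon\le1$ |
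|---|---|---|
| General graphs, arbitrary routes | $c\,\epsilon^{-2}\log n$ | $n^{-\eta}\min\{n,\epsilon^{-2}\}$ |
| Treewidth two, arbitrary routes | $c\,\epsilon^{-2}\log n$ | $n^{-\eta}\min\{n^{2/3},\epsilon^{-2}\}$ |
| Planar graphs, shortest-path routes | $c\,\epsilon^{-2}\log n$ | $n^{-\eta}\min\{n^{1/10},\epsilon^{-2}\}$ |

The ratio $O(\min\{n,\epsilon^{-2}\log n\})$ is achievable on all instances. Thus the middle column is tight up to a constant, and the first row is tight up to $n^{\eta}\log n$ for every $\epsilon\in[0,1]$.

These bounds show how far the guarantees of Andreev et al. extend. On trees, fixing the routes changes nothing. At treewidth two, their factor $3$ becomes polynomial, and their factor $1$ with stretch $1+\epsilon$ becomes $\Theta(\epsilon^{-2}\log n)$ for small fixed $\epsilon$. On general graphs, their factor $\ln D+1$ becomes at least $D^{1-\eta}$.

The middle column comes from Label Cover. For the last column we give a direct reduction from 3SAT that uses lossless expanders and no PCP theorem.

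## 2. PROBLEM STATEMENT

An instance of *Fixed-Route SSL* is a connected simple undirected graph $G=(V,E)$ on $n$ vertices, with positive integer capacities $\mathrm{cap}(e)$ and nonnegative integer demands $d(v)$ of total $D>0$. Each ordered pair $(s,v)$ has a simple path $P(s,v)$ from $s$ to $v$, called its *route*. The route $P(v,v)$ has no edges. Vertices of positive demand are *clients*.

A set $S\subseteq V$ is *$\beta$-feasible* if there are numbers $f(s,v)\ge0$, for $s\in S$ and $v\in V$, such that
$$\sum_{s}f(s,v)=d(v)\quad(v\in V),\qquad \sum_{(s,v):\,e\in P(s,v)}f(s,v)\le\beta\,\mathrm{cap}(e)\quad(e\in E).\tag{1}$$
Let $\mathsf{OPT}$ be the least size of a $1$-feasible set. An *$(\alpha,\beta)$-approximation* is a polynomial-time algorithm that returns a $\beta$-feasible set of size at most $\alpha\cdot\mathsf{OPT}$. Choosing all clients is a $(\min\{n,D\},1)$-approximation.

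An instance has *shortest-path routes* if it comes with positive rational edge lengths, written in binary, under which every route is the unique shortest path between its ends.

Throughout, $\epsilon$ is a rational constant or a polynomial-time computable rational function of $n$. We read $0^{-2}$ as $\infty$, and $\log$ has base two.

## 3. THE APPROXIMABILITY OF FIXED-ROUTE SSL

### 3.1 An $(O(\epsilon^{-2}\log n),1+\epsilon)$-Approximation

The upper bound is a standard use of randomized rounding [Raghavan and Thompson 1987]. We include it to show that the lower bounds are tight.

THEOREM 3.1. *For $0<\epsilon\le1$, Fixed-Route SSL has an $(O(\epsilon^{-2}\log n),1+\epsilon)$-approximation.*

PROOF. If $\epsilon^{-2}\ge n$, choose all clients. Otherwise minimize $X=\sum_s x_s$ over $x,f\ge0$, subject to (1) with $S=V$ and $\beta=1$, and to
$$f(s,v)\le x_s\,d(v),\qquad \sum_{v:\,e\in P(s,v)}f(s,v)\le x_s\,\mathrm{cap}(e).\tag{2}$$
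Then $1\le X\le\mathsf{OPT}$. Draw $T=\lceil 27\epsilon^{-2}X\ln(2n^2)\rceil$ independent vertices, taking $s$ with probability $x_s/X$, and put $\mu=T/X$. Each draw of $s$ sends $f(s,v)/x_s$ to every $v$.

By (2), the amount that a client receives, divided by its demand, is a sum of independent $[0,1]$ variables. This sum has mean $\mu$. The load of an edge divided by its capacity is also such a sum, with mean at most $\mu$. There are at most $n^2$ sums. By the Chernoff bounds, with probability at least $1/2$ every client's sum is at least $(1-\epsilon/3)\mu$ and every edge's sum is at most $(1+\epsilon/3)\mu$.

Divide the flow by $(1-\epsilon/3)\mu$ and discard any surplus. The stretch is at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. Pessimistic estimators [Raghavan 1988] make the draws deterministic. □

### 3.2 Inapproximability Results

THEOREM 3.2. *There is an absolute constant $c>0$ with the following property. Suppose that $(\log n)^{-C}\le\epsilon\le1/40$ for some constant $C$ and all large $n$. Unless $\mathbf P=\mathbf{NP}$, Fixed-Route SSL has no $(c\,\epsilon^{-2}\log n,\,1+\epsilon)$-approximation. This holds on graphs of treewidth two, and it holds on planar graphs with shortest-path routes.*

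THEOREM 3.3. *Fix $\eta>0$ and let $0\le\epsilon\le1$. Unless $\mathbf P=\mathbf{NP}$, Fixed-Route SSL has no $(n^{-\eta}\min\{n^\kappa,\epsilon^{-2}\},\,1+\epsilon)$-approximation. Here $\kappa=1$ for general graphs, $\kappa=2/3$ for graphs of treewidth two, and $\kappa=1/10$ for planar graphs with shortest-path routes.*

Both proofs pass through a matrix problem. Let $A$ be a zero-one matrix and $K$ a positive integer.

- The pair $(A,K)$ is *perfect* if $Az\le\mathbf 1$ for some zero-one vector $z$ with $K$ ones.
- A *$\theta$-packing* is a vector $y\ge0$ with $Ay\le\mathbf 1$ and $\|y\|_1\ge(1-\theta)K$.
- We write $\mathrm{spar}(\theta)$ for the least support size of a $\theta$-packing, or $\infty$ if there is none. It is nonincreasing in $\theta$.

Repeating rows or columns preserves perfection and leaves $\mathrm{spar}$ unchanged. We may therefore pad $A$ to an $N\times N$ matrix. We also assume that $N$ is large, since inputs of bounded size can be decided directly.

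The next three lemmas are proved in Sections 5, 6 and 7.

LEMMA 3.4. *For every constant $C\ge1$, given an $N\times N$ matrix $A$ and $K\le N^{1/10}$, it is* **NP**-*hard to distinguish perfect pairs from pairs with*
$$\mathrm{spar}(\theta)>10^{-5}\,\theta^{-2}K\log N\quad\text{for all }\ (\log N)^{-C}\le\theta\le1/20.$$

LEMMA 3.5. *For every constant $\eta>0$, given an $N\times N$ matrix $A$ and $K\le N^{\eta}$, it is* **NP**-*hard to distinguish perfect pairs from pairs with*
$$\mathrm{spar}(\theta)>N^{-\eta}\min\{N,\theta^{-2}\}\quad\text{for all }\ 0<\theta<1.$$

LEMMA 3.6. *From an $N\times N$ matrix $A$ and $K\le N$, with $N\ge2$, one can build in polynomial time an instance in each class below, with $n\ge N$ vertices, such that:*

(a) *If $(A,K)$ is perfect, then $\mathsf{OPT}\le K$.*

(b) *If $0\le\epsilon\le1$ and $S$ is $(1+\epsilon)$-feasible with $|S|\le N/2$, then $\mathrm{spar}(\epsilon+\xi)\le|S|$.*

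| Class | $n$ | $\xi$ |
|---|---|---|
| General graphs (with $D=NK$) | $5N+2$ | $4/N$ |
| Treewidth two | $4N+2$ | $3\lvert S\rvert/N$ |
| Planar, shortest-path routes | $O(N^{10})$ | $1/N$ |

By (a), an $(\alpha,1+\epsilon)$-approximation returns at most $\alpha K$ sources on the instance built from a perfect pair. So it suffices to show that, in the other case of Lemma 3.4 or 3.5, every $(1+\epsilon)$-feasible set has more than $2\alpha K$ elements.

PROOF OF THEOREM 3.2. Use Lemma 3.4 with $C+1$, and then Lemma 3.6. We have $N\le n\le N^{11}$, so $(\log N)^{-C-1}\le2\epsilon\le1/20$. Take $c=10^{-7}$, and suppose that $S$ is $(1+\epsilon)$-feasible with $|S|\le2c\,\epsilon^{-2}K\log n$. Then $|S|\le N^{1/5}$, and hence $\xi\le\epsilon$. Part (b) gives
$$\mathrm{spar}(2\epsilon)\le|S|\le 88c\,(2\epsilon)^{-2}K\log N,$$
contrary to the bound in Lemma 3.4. □

PROOF OF THEOREM 3.3. We may assume $\eta<1$. Use Lemma 3.5 with $\eta/3$, and then Lemma 3.6. Put $L=\min\{n^\kappa,\epsilon^{-2}\}$. In each class $L=O(N)$. Suppose that $S$ is $(1+\epsilon)$-feasible and
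$$1\le|S|\le2n^{-\eta}LK\le2N^{-2\eta/3}L.\tag{3}$$
Then $|S|\le\min\{L,N/2\}$, and $L$ tends to infinity with $N$.

We have $\epsilon\le L^{-1/2}$. We also have $\xi=O(L^{-1/2})$. For treewidth two this holds because $\xi\le3L/N$ and $L^{3/2}\le n=O(N)$. In the other classes it holds because $\xi\le4/N$. Thus $\theta=\epsilon+\xi$ is $O(L^{-1/2})$, and in particular less than one. It follows that
$$|S|\ge\mathrm{spar}(\theta)>N^{-\eta/3}\min\{N,\theta^{-2}\}=\Omega(N^{-\eta/3}L),$$
which contradicts (3) for large $N$. □

The general instances in this proof have $D\le n^{1+\eta/3}$, so $D^{1-2\eta}\le n^{1-\eta}$. Setting $\epsilon=0$ gives the following.

COROLLARY 3.7. *For every $\eta>0$, it is* **NP**-*hard to approximate Fixed-Route SSL on general graphs with exact capacities within $n^{1-\eta}$ or within $D^{1-\eta}$.*

## 4. FROM CONSISTENCY TESTS TO PACKINGS

A *test system* has $K$ *views*, and each view $u$ has a nonempty set $L_u$ of labels. A *test* consists of two distinct views $u,u'$, maps $\pi:L_u\to B$ and $\pi':L_{u'}\to B$ into a finite set, and a family $\mathcal F$ of functions $B\to\{\pm1\}$. Labels $a,a'$ pass the test if $\pi(a)=\pi'(a')$.

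The matrix of the system has a column $(u,a)$ for each view $u$ and each $a\in L_u$. It has two kinds of rows:

- Each view has a row with ones in that view's columns.
- Each test has a row for every $\chi\in\mathcal F\cup-\mathcal F$. Its ones are in the columns $(u,a)$ with $\chi(\pi(a))=1$ and the columns $(u',a')$ with $\chi(\pi'(a'))=-1$.

This is a packing form of the set-and-complement gadget of Lund and Yannakakis [1994]. Bhattacharya et al. [2013] use a related gadget for integral packings. Here the rows serve to compare two fractional labelings.

For a vector $y$ indexed by the columns, let $y_u$ be its restriction to view $u$. Let $\pi y_u\in\mathbb R^B$ give each $b$ the total weight of the labels that $\pi$ maps to $b$. The *discrepancy* of a test is $z=\pi y_u-\pi'y_{u'}$.

LEMMA 4.1. *If some choice of one label per view passes all tests, then $(A,K)$ is perfect. If $y$ is a $\theta$-packing and $\Delta_u=1-\|y_u\|_1$, then $\Delta_u\ge0$ and $\sum_u\Delta_u\le\theta K$. Moreover, every test satisfies*
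$$|\langle z,\chi\rangle|\le\Delta_u+\Delta_{u'}\qquad(\chi\in\mathcal F).$$

PROOF. A passing choice of labels meets every row exactly once. The claims about $\Delta_u$ follow from the view rows and the definition of a $\theta$-packing. If $w\le1$ is the weight that $y$ puts on the row of $\chi$, then
$$\langle z,\chi\rangle=2w-\|y_u\|_1-\|y_{u'}\|_1\le\Delta_u+\Delta_{u'}.$$
The same holds for $-\chi$. □

## 5. USING LABEL COVER

A Label Cover instance is a bipartite multigraph with an alphabet $\Sigma$ and a map $\phi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the vertices satisfies $e$ if $\phi_e$ maps the label of its left end to the label of its right end. The *value* is the largest fraction of edges that can be satisfied. We use the following result, which builds on Moshkovitz and Raz [2010].

THEOREM 5.1 ([Dinur and Steurer 2014]). *For every constant $C'>0$, given a Label Cover instance of size $M$ with alphabet size at most $M$, it is* **NP**-*hard to distinguish value $1$ from value at most $(\log M)^{-C'}$.*

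Let $k=\lceil\log M\rceil$, and regard $\Sigma$ as a subset of $B=\mathbb F_{2^k}$. Let $\ell$ be the largest power of two not exceeding $k$. We need a small family of sign functions that detects every sparse discrepancy. We obtain one from bucket hashing [Charikar et al. 2004] and the fourth moment method [Berger 1997].

LEMMA 5.2. *One can construct in polynomial time a family $\mathcal F$ of at most $(2M)^7$ functions $B\to\{\pm1\}$ such that every $z\in\mathbb R^B$ with at most $t$ nonzero entries satisfies*
$$\max_{\chi\in\mathcal F}\langle z,\chi\rangle\ge\frac{\|z\|_1}{\sqrt{3(1+t/\ell)}}.$$

PROOF. Let $g:B\to[\ell]$ range over a pairwise independent family of size $2^{2k}$. Let $s:B\to\{\pm1\}$ range over a four-wise independent family of size $2^{4k}$. Both are obtained by truncating the values of low-degree polynomials. Let $\mathcal F$ consist of all functions $b\mapsto\omega_{g(b)}s(b)$ with $\omega\in\{\pm1\}^\ell$.

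Fix $g$. Let $z^j$ be the restriction of $z$ to $g^{-1}(j)$, let $t_j$ be its support size, and put $X_j=\langle z^j,s\rangle$. For each $s$, the best $\omega$ gives inner product $\sum_j|X_j|$. Four-wise independence gives $\mathbb E X_j^2=\|z^j\|_2^2$ and $\mathbb E X_j^4\le3\|z^j\|_2^4$. When $t_j>0$, the Hölder and Cauchy–Schwarz inequalities yield
$$\mathbb E_s|X_j|\ge\frac{(\mathbb E X_j^2)^{3/2}}{(\mathbb E X_j^4)^{1/2}}\ge\frac{\|z^j\|_2}{\sqrt3}\ge\frac{\|z^j\|_1}{\sqrt{3t_j}}.$$
So the maximum is at least $\sum_{b:\,z_b\ne0}|z_b|\,(3t_{g(b)})^{-1/2}$. For each such $b$ we have $\mathbb E_g\,t_{g(b)}\le1+t/\ell$. Average over $g$ and apply Jensen's inequality. □

PROOF OF LEMMA 3.4. Start from Theorem 5.1 with $C'=4C+3$, and discard isolated vertices. Give each vertex $x$ exactly $\deg(x)$ views, each with label set $\Sigma$. Then $K\le2M$ is twice the number of edges. For each edge $e=xx'$, with $x$ on the left, add a test between every view of $x$ and every view of $x'$. Its maps are $\phi_e$ and the identity, and its family is that of Lemma 5.2.

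The matrix has at most $2M^2$ columns and at most $2M+2M^3(2M)^7$ rows. Pad it to size $N=M^{11}$. If the value is $1$, the pair is perfect by Lemma 4.1.

Now suppose that the value is at most $(\log M)^{-C'}$. Let $\theta$ be in the stated range, put $t=\ell/(4000\theta^2)$, and suppose that some $\theta$-packing $y$ has support size at most $tK$. Let $t_u$ be the support size of $y_u$, and set $w_u=t_u/t+\Delta_u/\theta$. Then $\sum_u w_u\le2K$.

Represent each vertex by one of its views of least $w_u$. Summed over the $K/2$ edges, the $w$-values of the two representatives total at most $2K$. So for at least half of the edges, the representatives $u,u'$ satisfy
$$t_u+t_{u'}\le8t,\qquad\Delta_u+\Delta_{u'}\le8\theta.$$

Consider such an edge. If no labels in the supports of $y_u$ and $y_{u'}$ satisfy it, then $\pi y_u$ and $\pi'y_{u'}$ have disjoint supports. Hence $\|z\|_1\ge2-8\theta\ge1$. Lemmas 4.1 and 5.2 then give
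$$1\le(8\theta)^2\cdot3(1+8t/\ell)=192\theta^2+0.384\le0.864,$$
which is false. So some pair of supported labels satisfies the edge.

Label each vertex uniformly at random from the support of its representative, or arbitrarily if that support is empty. Each of the edges above is satisfied with probability at least $1/(t_ut_{u'})\ge1/(16t^2)$. The value is therefore at least $1/(32t^2)=\Omega((\log M)^{-4C-2})$, a contradiction for large $M$.

Thus $\mathrm{spar}(\theta)>tK$. The lemma follows because $\ell\ge(\log N)/22$. □

## 6. USING LOSSLESS EXPANDERS

For polynomially small $\theta$, the last proof would need polynomially small soundness, which Theorem 5.1 does not provide. We start instead from the following problem.

*Zero Sum.* Given nonempty sets $Y_1,\dots,Y_m\subseteq\mathbb F_2^k$, each of size at most $7$, decide whether there are $w_i\in Y_i$ with $w_1+\dots+w_m=0$.

This is **NP**-hard by reduction from 3SAT. Use one coordinate for each variable and each pair of clauses that both contain it. Each satisfying assignment of the variables of clause $i$ gives a vector of $Y_i$. The vector records the assigned values in the coordinates involving clause $i$, and it is zero elsewhere. The chosen vectors sum to zero exactly when the assignments agree. We may assume $m,k\ge2$.

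Our test system follows a short hash of the partial sum $w_1+\dots+w_i$, once for every seed of the hash function. A single seed can be fooled by a nonzero sum that hashes to zero. To fool all seeds, however, the sum must depend strongly on the seed. We show that a sparse packing cannot build up such a dependence.

### 6.1 The Hash Functions

Fix an integer $r\ge\max\{2,5/\eta\}$ and put $R=(100m)^r$. Let $\lambda$ be the least power of two that is at least $kr^2R^2$, and set
$$q=\lambda^r,\qquad h=\lambda^{r-1},\qquad\gamma=kr/\lambda .$$
Then $q$ is polynomial in $m$ and $k$, and
$$r\gamma R^2\le1.\tag{4}$$

Choose an irreducible polynomial $F$ of degree $k$ over $\mathbb F_q$. In characteristic two this takes deterministic polynomial time [Shoup 1990]. Regard $x\in\mathbb F_q^k$ as a polynomial of degree less than $k$. For a seed $\sigma\in\mathbb F_q$, define
$$H_\sigma(x)=\big(x(\sigma),\,(x^h\bmod F)(\sigma),\,\dots,\,(x^{h^{r-1}}\bmod F)(\sigma)\big)\in\mathbb F_q^r .$$

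THEOREM 6.1 ([Guruswami et al. 2009, Theorem 3.3]). *Every $X\subseteq\mathbb F_q^k$ with $|X|\le h^r$ satisfies*
$$\sum_{\sigma\in\mathbb F_q}|H_\sigma(X)|\ge\big(q-(k-1)(h-1)r\big)|X|.$$

For such $X$ and a uniform seed, this gives $\mathbb E|H_\sigma(X)|\ge(1-\gamma)|X|$. Because $h$ is a power of the characteristic, $H_\sigma$ is additive, as observed by Cheraghchi [2010]. We apply it to $\mathbb F_2^k\subseteq\mathbb F_q^k$.

For a tuple $\rho=(\rho_1,\dots,\rho_j)$ of seeds, let $H_\rho(x)$ consist of the $j$ *blocks* $H_{\rho_1}(x),\dots,H_{\rho_j}(x)$. Random tuples are always uniform. A nonzero $x$ has fewer than $k$ roots, so
$$\Pr_\rho[H_\rho(x)=0]\le k/q\le\gamma\qquad(x\ne0,\ j\ge1).\tag{5}$$

Given a probability distribution $p$ on $\mathbb F_2^k$, fix an order of its support by nonincreasing probability. Call an element $x$ of the support *hidden by* $\tau\in\mathbb F_q^{r-1}$ if $H_\tau(x)=H_\tau(x')$ for some earlier $x'$.

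LEMMA 6.2. *If $p$ has support size at most $q^{(r-1)^2}$, then the expected $p$-mass hidden by a random $\tau\in\mathbb F_q^{r-1}$ is at most $r\gamma$.*

PROOF. We first show by induction on $j$ that, for $\rho\in\mathbb F_q^j$,
$$\mathbb E|H_\rho(X)|\ge(1-\gamma)^j|X|\qquad\text{whenever }|X|\le h^{rj}.$$
The case $j=1$ is Theorem 6.1. For $j>1$, split $X$ into at most $h^{r(j-1)}$ parts of size at most $h^r$. Given $\rho_1$, keep one element of each part for each value that $H_{\rho_1}$ takes on that part. In expectation at least $(1-\gamma)|X|$ elements are kept. Each fiber of $H_{\rho_1}$ contains at most $h^{r(j-1)}$ kept elements. Apply the induction hypothesis to each fiber, using the remaining seeds.

Now $h^{r(r-1)}=q^{(r-1)^2}$. An initial segment $X$ of the support has $|X|-|H_\tau(X)|$ hidden elements, which is at most $r\gamma|X|$ in expectation. The lemma follows because $p$ is a nonnegative combination of the indicator vectors of initial segments. □

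### 6.2 The Reduction

There is a view $(i,\rho)$ for each $i\in[m]$ and $\rho\in\mathbb F_q^r$, so $K=mq^r\le q^{r+1}$. Its labels are the pairs $(a,w)$ with $a\in\mathbb F_q^{r^2}$ and $w\in Y_i$. Such a label has *tail* $a$ and *head* $a+H_\rho(w)$. For $i=1$ we keep only the labels with tail $0$. For $i=m$ we keep only those with head $0$. There are two kinds of tests:

- A *chain test* compares the head at $(i,\rho)$ with the tail at $(i+1,\rho)$.
- An *overlap test* is present whenever $\rho$ and $\rho'$ differ in exactly one position $j$. It compares the heads at $(i,\rho)$ and $(i,\rho')$ after deleting block $j$ from both.

In each test, $B$ is a vector space over $\mathbb F_2$, and we let $\mathcal F$ be the set of its additive characters.

There are at most $7Kq^{r^2}$ columns and at most $K+2K(1+rq)q^{r^2}$ rows. Both numbers are at most $q^{r^2+r+2}$, so we can pad the matrix to size
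$$N=q^{(r+1)^2}.$$
The choice of $r$ gives $N^\eta\ge q^{5r}\ge K$.

If $w_1+\dots+w_m=0$, give view $(i,\rho)$ the label $(H_\rho(w_1+\dots+w_{i-1}),w_i)$. All tests pass, so $(A,K)$ is perfect.

### 6.3 Ruling Out Sparse Packings

Assume now that the Zero Sum instance has no solution. Suppose, for a contradiction, that $y$ is a $\theta$-packing with $0<\theta<1$ and support size
$$1\le T\le q^{-5r}\min\{N,\theta^{-2}\}.$$
Put $\delta=\theta K\sqrt T$. Then
$$\delta\le q^{r+1-5r/2}\le1/q,\qquad q^rT\le q^{(r-1)^2}.\tag{6}$$

By Parseval's identity and Lemma 4.1, every discrepancy satisfies $\|z\|_2\le\max_\chi|\langle z,\chi\rangle|\le\theta K$. It has at most $T$ nonzero entries, so
$$\|z\|_1\le\delta\quad\text{for every test.}\tag{7}$$
Also $\Delta_u\le\delta$ for every view. Let $\mu_{i,\rho}(a)$ be the total weight of the labels of $(i,\rho)$ with head $a$.

LEMMA 6.3. *For each $\rho$ there is a distribution on at most $T$ sequences $(w_1,\dots,w_m)\in Y_1\times\dots\times Y_m$ whose partial sums $X_i=w_1+\dots+w_i$ satisfy $H_\rho(X_m)=0$ always, and*
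$$\Pr[X_i=x]\le2\mu_{i,\rho}(H_\rho(x))\qquad\text{for all }i\in[m]\text{ and all }x.$$

PROOF. Regard each label of $(i,\rho)$ as an arc from the node $(i-1,\text{tail})$ to the node $(i,\text{head})$. Its capacity is its weight in $y$. Saturate the first layer of arcs, which sends at least $1-\delta$ out of $(0,0)$. At each later node, forward as much of the arriving flow as the outgoing capacities allow.

By (7) for the chain tests, at most $\delta$ is stranded at each intermediate layer. Hence at least $1-m\delta\ge1/2$ reaches $(m,0)$. Remove the stranded flow, decompose the rest into at most $T$ paths, and normalize the path weights to sum to one. Each arc is then used with probability at most twice its capacity.

A path determines a sequence $(w_i)$. By additivity, its $i$th head is $H_\rho(X_i)$. Both claims follow. □

Choose $\rho$ uniformly, and then choose a sequence from its distribution. Put $X_0=0$. Let $p_i(x\mid\rho)$ be the probability that $X_i=x$ given $\rho$, and let $p_i(x)=\mathbb E_\rho\,p_i(x\mid\rho)$. By (6), Lemma 6.2 applies to every $p_i$. We measure the dependence of the partial sum on the seeds by the random variable
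$$Z_i=\frac{p_i(X_i\mid\rho)}{p_i(X_i)}.$$
It starts at $Z_0=1$. The next two lemmas show that it rarely makes a large jump, and that it rarely lies in the interval $(R,R^2]$.

LEMMA 6.4. *For each $i\in[m]$, $\Pr[Z_i>R\,Z_{i-1}]\le14/(100m)$.*

PROOF. Write
$$\frac{Z_i}{Z_{i-1}}=\frac{p_i(X_i\mid\rho)}{p_{i-1}(X_{i-1}\mid\rho)}\cdot\frac{p_{i-1}(X_{i-1})}{p_i(X_i)} .$$
Given $\rho$, the event $\{X_{i-1}=x,\ w_i=w\}$ has probability at most $p_{i-1}(x\mid\rho)$. So the first factor has conditional expectation at most $\sum_{w\in Y_i}\sum_xp_i(x+w\mid\rho)\le7$.

Without conditioning, the same event has probability at most $p_i(x+w)$. So the second factor has expectation at most $\sum_{w\in Y_i}\sum_xp_{i-1}(x)\le7$.

By Markov's inequality, each factor exceeds $100m$ with probability at most $7/(100m)$. Finally, $(100m)^2\le R$. □

LEMMA 6.5. *For each $i\in[m]$, $\Pr[R<Z_i\le R^2]\le5/(100m)$.*

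PROOF. We drop the index $i$ and let $x$ range over the support of $p$. Define
$$g(x,\rho)=\begin{cases}p(x\mid\rho)&\text{if }R\,p(x)<p(x\mid\rho)\le R^2p(x),\\0&\text{otherwise.}\end{cases}$$
The probability to be bounded is $\sum_x\mathbb E_\rho\,g(x,\rho)$. For $j\in[r]$ and $\tau\in\mathbb F_q^{r-1}$, the *$j$-extensions* of $\tau$ are the $q$ tuples obtained by inserting a seed at position $j$. Let $g_j(x,\tau)$ be the maximum of $g(x,\rho)$ over these tuples.

We first bound the functions $g_j$ from below. Suppose that a subset of $\mathbb F_q^r$ has density $s$, and that its projection along position $j$ has density $s_j$. The inequality of Loomis and Whitney [1949] states that $s^{r-1}\le\prod_js_j$. If $s\le1/R$, it follows that
$$\frac1r\sum_js_j\ge s^{1-1/r}\ge100m\,s .$$
By Markov's inequality, each level set $\{\rho:g(x,\rho)>t\}$ with $t\ge0$ has density at most $1/R$. Its $j$th projection is $\{\tau:g_j(x,\tau)>t\}$. Integrating over $t$ and summing over $x$ gives
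$$100m\sum_x\mathbb E_\rho\,g(x,\rho)\le\frac1r\sum_j\mathbb E_\tau\sum_xg_j(x,\tau).\tag{8}$$

It remains to show that $\mathbb E_\tau\sum_xg_j(x,\tau)\le5$ for each $j$. We have $g_j(x,\tau)\le R^2p(x)$. So by Lemma 6.2 and (4), the elements hidden by $\tau$ contribute at most $R^2r\gamma\le1$ in expectation.

For the other elements, fix $\tau$. For each $j$-extension $\rho$, let $\nu_\rho$ be the marginal of $\mu_\rho$ obtained by deleting block $j$. Lemma 6.3 gives $g(x,\rho)\le2\nu_\rho(H_\tau(x))$. The elements that are not hidden have distinct values $H_\tau(x)$. If $\rho_0$ is any one $j$-extension, they therefore contribute at most
$$2\sum_b\max_\rho\nu_\rho(b)\le2\Big(\|\nu_{\rho_0}\|_1+\sum_\rho\|\nu_\rho-\nu_{\rho_0}\|_1\Big)\le2(1+q\delta)\le4 .$$
Here we used (7) for the overlap tests, and then (6). Together with (8), this proves the lemma. □

PROOF OF LEMMA 3.5. Section 6.2 handles solvable instances, so it remains to reach a contradiction from $y$.

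If $Z_m>R$, consider the first $i$ with $Z_i>R$. Either $Z_i\le R^2$ or $Z_i>R\,Z_{i-1}$. Summing Lemmas 6.4 and 6.5 over $i$ gives $\Pr[Z_m>R]\le0.19$.

On the other hand, $X_m\ne0$ always, because the instance has no solution. Also $p_m(x\mid\rho)>0$ only if $H_\rho(x)=0$. By (5) and (4),
$$\Pr[Z_m\le R]\le\sum_{x\ne0}R\,p_m(x)\Pr_\rho[H_\rho(x)=0]\le R\gamma\le1/R<0.01 .$$
The two probabilities must sum to one, which is a contradiction. Hence
$$\mathrm{spar}(\theta)>q^{-5r}\min\{N,\theta^{-2}\}\ge N^{-\eta}\min\{N,\theta^{-2}\}.\qquad\square$$

## 7. BUILDING THE NETWORKS

This section proves Lemma 3.6. In each network, column $j$ becomes a *column vertex* $s_j$, and every client has demand $K$. For part (a), we choose the $K$ column vertices that witness perfection, and each of them sends one unit to every client.

For part (b), we must limit the use of other vertices as sources. We do this by replicating the clients, an idea taken from Lemma 3.4 of Andreev et al. [2009]. We write $f$ for a flow showing that $S$ is $(1+\epsilon)$-feasible, extended by zero outside $S$. We use repeatedly that $(1-\xi)/(1+\epsilon)\ge1-\epsilon-\xi$. Routes to vertices without demand carry no flow and play no role.

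### 7.1 General Graphs

Take the complete graph on the vertices $s_i,p_i,a_i,b_i,v_i$ for $i\in[N]$, together with two vertices $o,o'$. The clients are the $v_i$. The edge $oo'$ and all edges $a_ib_{i'}$ have capacity $1$. All other edges have capacity $NK$.

The route from $s_j$ to $v_w$ takes the rows $i$ with $A_{ij}=1$ in increasing order. For each of them it visits $p_i,a_i,b_{i+w}$, with indices modulo $N$. It then ends at $v_w$. So the edge $a_ib_{i+w}$ is used precisely by the routes to $v_w$ from the columns that meet row $i$.

Every other nonempty route to a client $v$ crosses $oo'$. From $o$ it is $o,o',v$, from $o'$ it is $o',o,v$, and from any other vertex $x$ it is $x,o,o',v$.

Part (a) follows at once. For (b), at least $N/2$ clients lie outside $S$. Together they receive at most $2$ units across $oo'$. So one of them, say $v$, receives at least $K-4/N$ from column vertices. The vector $y_j=f(s_j,v)/(1+\epsilon)$ is an $(\epsilon+4/N)$-packing with support size at most $|S|$.

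### 7.2 Graphs of Treewidth Two

Take a path $u_0,\dots,u_N$ whose edges have capacity $N$. For each $i\in[N]$, add a vertex $p_i$ adjacent to $u_{i-1}$ and $u_i$. Attach every $s_j$ to $u_0$. Join a vertex $o$ to $u_N$ by an edge of capacity $1$, and add $N$ clients, each adjacent to $u_N$ and $o$. The edges not yet given a capacity have capacity $NK$. Each block of this graph is an edge, a triangle, or a set of triangles sharing one edge. Hence the treewidth is two.

The route from $s_j$ to a client $v$ visits $u_0,\dots,u_N$ and ends with the edge $u_Nv$. It uses the edge $u_{i-1}u_i$ if $A_{ij}=1$, and it passes through $p_i$ otherwise. The route from $o$ is $o,u_N,v$. Every other nonempty route to $v$ first reaches $u_N$ while avoiding $o$ and $v$, and then continues through $o$ to $v$.

In part (a), each path edge carries at most $N$ units, as required. For (b), the clients in $S$ supply at most $|S|K$ to themselves, and at most $2$ units cross $u_No$. So the column vertices supply at least $NK-|S|K-2\ge(N-3|S|)K$. The vector
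$$y_j=\frac{\sum_vf(s_j,v)}{(1+\epsilon)N}$$
satisfies row $i$ because of the edge $u_{i-1}u_i$. It is therefore an $(\epsilon+3|S|/N)$-packing with support size at most $|S|$.

### 7.3 Planar Graphs with Shortest-Path Routes

Two unique shortest paths cannot part and then meet again, so the previous construction is unavailable. We draw the routes as straight segments instead, as in lower bounds for distance preservers [Coppersmith and Elkin 2006]. Each row is enforced by many edges together, on the flow summed over all clients.

*The drawing.* Let $W=4N^4$. Place $s_j$ at $(j,0)$ for $j\in[N]$, and place a client $v_w$ at $(w,1)$ for $w\in[W]$. Draw all $NW$ segments $s_jv_w$.

A *junction* is a point that is interior to two segments, or a point of a segment at height $1/(i+1)$ for some $i\in[N]$. In the second case it is a *row-$i$ junction*. At that height, the segment $s_jv_w$ has abscissa $(ij+w)/(i+1)$. So there are at most $W+N^2$ row-$i$ junctions. Each junction lies on at most one segment from each $s_j$. Subdividing the segments at all junctions gives a plane graph $G_0$.

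*The lengths.* Give an edge with horizontal extent $x$ and vertical extent $t>0$ the length $W^2t+x^2/t$. A walk from $s_j$ to $v_w$ has total vertical extent $t^*\ge1$. By the Cauchy–Schwarz inequality, its length is at least
$$W^2t^*+(w-j)^2/t^*\ge W^2+(w-j)^2 .$$
Since $|w-j|<W$, equality requires $t^*=1$ and a constant direction. So the segment is the only shortest walk. Let $Q$ be a common denominator of the edge lengths. Every other walk is longer by at least $1/Q$.

*The gates.* Consider a row-$i$ junction that lies on $g$ segments. Call one of these segments *marked* if it starts at an $s_j$ with $A_{ij}=1$. Replace the junction by a cycle of $2g$ *ports*, one for each incident edge in cyclic order, joined by edges of length $1$. If $g=1$, use a single edge. The $g$ lower ports are consecutive, and the two ports of each segment are opposite.

If some segment is marked, put an edge $ab$ of length $1/8$ inside the cycle and call it the *gate*. Join the lower port of each marked segment to $a$, and its upper port to $b$, by edges of length $g/2-1/8$. The graph remains planar.

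We claim that a shortest path within this gadget between the two ports of a segment uses the gate exactly when the segment is marked. Passing through $a$ or $b$ without using the gate costs $g-1/4$. It joins two ports at distance at most $g-1$ along the cycle, so a shortest path never does this. The best path that avoids the gate therefore has length $g$. For a marked segment there is a path through the gate of length $g-1/8$. For an unmarked segment, a path through the gate must also use a cycle edge, so it is longer than $g$. This proves the claim.

Scale all gadget lengths by a common factor so that their total is less than $1/Q$. Every shortest path from $s_j$ to $v_w$ now follows its segment, and it crosses a row-$i$ gate exactly when $A_{ij}=1$.

Finally, scale all lengths to integers, number the edges, and add $2^{-l}$ to the length of edge number $l$. This selects a unique shortest path for every pair of vertices from among the previous shortest paths. These paths are the routes. All lengths have polynomially many bits, and there are $O(N^{10})$ vertices.

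*The capacities.* Gates have capacity $1$, and all other edges have capacity $N$.

For (a), each edge lies on at most one route to a client from each $s_j$, so its load is at most $K\le N$. A row-$i$ gate has load at most $1$, because at most one chosen column meets row $i$.

For (b), every vertex other than a column vertex has degree at most $2N$. As a source, it can supply at most $2\cdot2N\cdot N+K\le5N^2$, including its own demand. So the column vertices supply at least $WK-3N^3$. Put
$$y_j=\frac{\sum_wf(s_j,v_w)}{(1+\epsilon)(W+N^2)} .$$
Summing the capacity constraints of the row-$i$ gates shows that $(Ay)_i\le1$. Also
$$\|y\|_1\ge\frac{K(W-3N^3)}{(1+\epsilon)(W+N^2)}\ge\frac{K(1-1/N)}{1+\epsilon}.$$
Thus $y$ is an $(\epsilon+1/N)$-packing with support size at most $|S|$. This completes the proof of Lemma 3.6. □

## 8. CONCLUSIONS

Assuming $\mathbf P\ne\mathbf{NP}$, the best ratio for Fixed-Route SSL with stretch $1+\epsilon$ is $\Theta(\epsilon^{-2}\log n)$ whenever $1/\mathrm{polylog}\,n\le\epsilon\le1/40$. On general graphs with $\epsilon=n^{-a}$, the best exponent of $n$ is $\min\{2a,1\}$. The constant and logarithmic guarantees of Andreev et al. therefore depend on the freedom to choose routes, already at treewidth two.

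Some questions remain. We do not know whether the exponents $2/3$ and $1/10$ in Theorem 3.3 can be raised to $1$. Our treewidth-two instances do not have shortest-path routes, and our shortest-path instances do not have bounded treewidth, so better algorithms may exist when both restrictions hold. It would also be interesting to remove the factor $n^\eta$ when $\epsilon$ is smaller than every inverse polylogarithm.
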